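# Instance-Optimal Sample Complexity of Single-parameter Revenue Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Huang, and Zhang (STOC 2019) determined, up to logarithmic factors, how many samples are needed to learn a near-optimal auction in the worst case over four families of value distributions. We prove a guarantee that is optimal at each individual product distribution, under any matroid constraint. The benchmark is the best algorithm that is told in advance a small neighborhood of the distribution. A trimmed empirical Myerson auction matches it in expectation with a constant factor more samples. The algorithm of Guo, Huang, and Zhang matches it with high probability with a logarithmic factor more. Both statements hold up to an additive term, which is $\tilde O(n/m)$ for $n$ bidders, $m$ samples and values in $[0,1]$, and which is necessary up to its logarithm. The upper and lower bounds meet at one quantity: the amount by which the empirical optimal revenue overestimates the true one.

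## 1 Introduction

A seller faces $n$ bidders whose private values are drawn from $\mathbf D=D_1\times\dots\times D_n$. If she knows $\mathbf D$, the auction of Myerson [Mye81] earns the optimal revenue $\mathrm{Opt}(\mathbf D)$. Cole and Roughgarden [CR14] asked how close she can come using only samples. The main theorem of Guo, Huang, and Zhang [GHZ19] says that one algorithm, dominated empirical Myerson, attains all the bounds in Table 1.

| Family | Regular | Monotone hazard rate (MHR) | $[1,H]$ | $[0,1]$, additive |
|---|---|---|---|---|
| Samples | $\tilde\Theta(n\epsilon^{-3})$ | $\tilde\Theta(n\epsilon^{-2})$ | $\tilde\Theta(nH\epsilon^{-2})$ | $\tilde\Theta(n\epsilon^{-2})$ |

*Table 1: Worst-case bounds of [GHZ19]. The MHR lower bound uses discrete distributions.*

Each entry describes the hardest members of a family, in which nearly all bidders are on the verge of a tie. It does not say how well the algorithm performs on a given market, or whether another algorithm could do much better there. This paper answers both questions.

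### 1.1 Previous Approaches

**Estimating Revenue.** The known upper bounds for many bidders rest on uniform convergence [MR15, DHP16, GN17] or on revenue monotonicity [GHZ19, GHTZ21, CHMY22]. The sharpest of them is $O(n\epsilon^{-2}\log\frac{n}{\epsilon\delta})$ for one item, values in $[0,1]$ and failure probability $\delta$ [CHMY22]. Both methods pay for the error in estimating revenue. With $m$ samples this is of order $m^{-1/2}$ even for one uniform bidder, although an auction can be chosen far more accurately than its revenue can be estimated.

**Exploiting the Shape of a Distribution.** Faster rates are known for a single bidder. Huang, Mansour, and Roughgarden [HMR15] obtained loss $\tilde O(m^{-2/3})$ for continuous MHR values. Hanneke, Kalavasis, Moran, and Velegkas [HKMV26] studied asymptotic rates at a fixed distribution, with constants that depend on it. Neither result treats competing bidders.

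**Constructed Hard Instances.** The lower bounds in these works exhibit hard members of a family. They give no information about a distribution chosen by someone else.

### 1.2 Our Contributions

An algorithm that ignores its samples can be perfect on one distribution, so instance optimality needs a benchmark. We use the *local minimax loss* $\mathcal R_m(\mathbf D)$. It is the best expected loss that can be guaranteed with $m$ samples by an algorithm that knows $\mathbf D$ and is promised that the truth differs from $\mathbf D$ only at the level of sampling error.

**Main Result.** For every $\mathbf D$ and every matroid, one algorithm with $O(m)$ samples has expected loss at most $\mathcal R_m(\mathbf D)$ plus an explicit remainder (Theorem 1). For values in $[0,1]$ this has a simple reading. If an algorithm tailored to the neighborhood of $\mathbf D$ achieves loss $\epsilon$ with $m$ samples, then ours achieves loss $2\epsilon$ on $\mathbf D$ with
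$$O\big(m+n\epsilon^{-1}\log(2n/\epsilon)\big)$$
samples, without knowing anything about $\mathbf D$.

For bounded $\mathbf D$, let $\mathbf E^k$ be the product of the empirical marginals of $k$ samples. Our bounds are expressed through the *optimism*
$$\Gamma_k(\mathbf D)=\mathbb E\,\mathrm{Opt}(\mathbf E^k)-\mathrm{Opt}(\mathbf D).$$

| Algorithm | Samples | Loss |
|---|---|---|
| Any, on some neighbor of $\mathbf D$ | $k/1024$ | $\ge\Gamma_k(\mathbf D)-\tilde O(n/k)$ in expectation |
| Trimmed empirical Myerson | $169k$ | $\le\Gamma_k(\mathbf D)+\tilde O(n/k)$ in expectation |
| Dominated empirical Myerson | $O(k\log\frac{2nk}{\delta})$ | $\le\Gamma_k(\mathbf D)+\tilde O(n/k)$ with probability $1-\delta$ |

*Table 2: Bounds in this paper, for every product distribution on $[0,1]^n$ and every matroid.*

Bounding $\Gamma_k$ in the worst case recovers the upper bounds of Table 1, with values capped in the two unbounded families (Appendix A).

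On particular markets the gain is polynomial. Let each bidder be present with probability $\frac1{2n}$. Let $j\le n/2$ of them have values uniform on $\{\frac12,1\}$, and the others uniform on $[0,1]$. For small $\epsilon$, our upper and lower bounds both give $\Theta\big(j^2/(n\epsilon^2)+n/\epsilon^{3/2}\big)$ samples, where Table 1 gives $\tilde O(n/\epsilon^2)$.

**Analysis via Random Signs.** Suppose the learned auction loses much revenue. Then the estimation errors must favor its winners over the optimal winners. We amplify each bidder's error, give it an independent random sign, and merge the two sets of winners in a way that follows the signs. The merged allocation exceeds $\mathrm{Opt}(\mathbf D)$ by at least the original loss. A single-bidder inequality shows that this excess is at most the optimism.

**Lower Bound Construction.** One construction works at every distribution: the truth is a smoothed resample of $\mathbf D$. A seller who knows the resample gains $\Gamma_{64m}$ over $\mathrm{Opt}(\mathbf D)$, and a seller with $m$ samples from it gains at most $\Gamma_{1024m}$. We prove that the second gain is at most half of the first, up to the remainder, however the bidders compete.

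**Scope.** The remainder tends to zero for all bounded distributions and, for example, all distributions with a finite moment of order above one. It need not do so for the heaviest regular tails. There the theorem should be applied to capped values. Since we leave dominated empirical Myerson unchanged, it keeps all the guarantees of Table 1 alongside the new one.

### 1.3 Other Related Works

Local minimax benchmarks go back to Hájek and Le Cam; see [CL15] for a non-asymptotic version. Ours follows Feldman, McMillan, Sivakumar, and Talwar [FMST24] in bounding density ratios, and further requires the neighborhood to shrink with $m$. Dai, Lin, and Slivkins [DLS26] compare feedback models for dynamic pricing instance by instance.

For objectives that are linear in the distribution, localized and offset complexities are standard [BBM05, LRS15]. In particular, Liang, Rakhlin, and Sridharan [LRS15] lower bound a minimax risk by comparing an offset complexity at two sample sizes, and Lemma 13 uses the same idea. The upward bias of an empirical optimum is also well known [MMW99]. Revenue has degree $n$ in the marginals, so the linear arguments do not apply directly. Lemmas 8, 10 and 14 supply the missing steps.

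Lemma 4 is a form of the marginal revenue principle [BR89, AFHH13]. Lemma 9 adapts the swap rounding of Chekuri, Vondrák, and Zenklusen [CVZ10].

## 2 Preliminaries

### 2.1 Model

The sets of bidders that can be served together are the independent sets $\mathcal I$ of a matroid on $[n]$. A single item is the uniform matroid of rank one. Auctions may be randomized. They are dominant-strategy truthful and individually rational, with nonnegative payments. We write $\mathrm{Loss}(M,\mathbf D)=\mathrm{Opt}(\mathbf D)-\mathrm{Rev}(M,\mathbf D)$.

Let $q_D(p)=D([p,\infty))$. Values are independent and nonnegative, and we assume only that $\sup_p p\,q_{D_i}(p)<\infty$ for each $i$. The price $\infty$ means that no offer is made, and every function of a price is $0$ there. An *interval of values* is a set $[p,p')$ with $p'\le\infty$. To *cap* a distribution at $H$ is to replace $v$ by $\min\{v,H\}$.

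For $u\in(0,1]$, let $v_D(u)=\max\{p:q_D(p)\ge u\}$. Then $v_D(u)\ge p$ if and only if $u\le q_D(p)$, so $v_D$ maps a uniform point to a sample from $D$.

All constants hidden by $O(\cdot)$ are absolute. We put $\tau_k=\ln(2nk)/k$, which is nonincreasing in the positive integer $k$.

**Myerson's Optimal Auction.** Let $\mathbf Q$ have finite support. The auction $M_{\mathbf Q}$ rounds each bid down to the support and applies Myerson's rule with a fixed tie-breaking order. The *score* $s_i(v)$ is the positive part of the ironed virtual value of the rounded bid, and is $0$ below the support. It is a nondecreasing right-continuous step function, bounded by the top of the support. The winners maximize the total score over $\mathcal I$. Each bidder wins exactly when her bid reaches a threshold price, which she then pays.

**Lemma 1** ([Mye81]; see [Elk07] for finite supports).

1. $p\,q_{Q_i}(p)\le\int_{[p,\infty)}s_i\,dQ_i$ for all $p$, with equality at every threshold price of bidder $i$.
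2. $\sup_p(p-c)q_{Q_i}(p)=\int(s_i-c)^+dQ_i$ for all $c\ge0$.
3. $\mathrm{Rev}(M_{\mathbf Q},\mathbf Q)=\mathrm{Opt}(\mathbf Q)=\mathbb E_{\mathbf v\sim\mathbf Q}\max_{X\in\mathcal I}\sum_{i\in X}s_i(v_i)$.

**Local Sample Complexity.** Let $\mathcal N_m(\mathbf D)$ be the set of product distributions $\mathbf D'$ such that, for every bidder $i$ and interval $I$,
$$|D_i'(I)-D_i(I)|\le\min\Big\{\tfrac12D_i(I),\ \sqrt{\tau_mD_i(I)}\Big\}.$$
The benchmark is
$$\mathcal R_m(\mathbf D)=\inf_A\ \sup_{\mathbf D'\in\mathcal N_m(\mathbf D)}\mathbb E\,\mathrm{Loss}\big(A(m\text{ samples of }\mathbf D'),\mathbf D'\big),$$
where the algorithm $A$ may depend on $\mathbf D$. It is nonincreasing in $m$. The remainder is
$$r_m(\mathbf D)=\ln(2nm)\sum_i\rho_i,\qquad \rho_i=\sup_p\,p\min\{q_{D_i}(p),1/m\}.$$
For values in $[0,H]$ we have $r_m\le nH\tau_m$. In general,
$$\mathrm{Opt}(\mathbf D)\le\sum_i\sup_pp\,q_{D_i}(p)\le m\sum_i\rho_i.\tag{1}$$

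### 2.2 Technical Preliminaries

**Empirical Processes.** Let $G_k$ denote the empirical measure of $k$ uniform points in $(0,1]$, and also its distribution function. The empirical distribution of $k$ samples from $D$ satisfies $q_{E^k}=G_k\circ q_D$.

**Lemma 2.** With probability at least $1-\delta$, every interval $J\subseteq(0,1]$ satisfies $\big|G_k(J)-|J|\big|=O(\sqrt{|J|x}+x)$, where $x=\ln(2k/\delta)/k$.

*Proof.* Apply Bernstein's inequality to the at most $k^2$ intervals whose endpoints are multiples of $1/k$. Approximate any other interval by these from inside and outside. ∎

**Lemma 3** (Komlós, Major, and Tusnády [KMT75]). There are absolute constants $c_1,c_2,c_3>0$ and a coupling of $G_k$ with a standard Brownian bridge $B$ such that, for all $x>0$,
$$\Pr\Big[\sup_u\big|k(G_k(u)-u)-\sqrt kB(u)\big|>c_1\ln k+x\Big]\le c_2e^{-c_3x}.$$
In particular, $\mathbb E\sup_u|G_k(u)-u-B(u)/\sqrt k|=O(\tau_k)$.

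**Profit Curves.** Fix bounds $H_1,\dots,H_n$ and let $H_\Sigma=\sum_iH_i$. A *profit curve* on $[0,H]$ is a convex, nonincreasing, 1-Lipschitz function $\Pi$ with $\Pi(H)=0$. Equivalently, $\Pi(c)=\mathbb E(\Phi-c)^+$ for a random variable $\Phi\in[0,H]$, whose law is determined by $\Pi$. A distribution $D$ on $[0,H]$ has the profit curve $\Pi_D(c)=\sup_p(p-c)q_D(p)$.

Given profit curves $\Pi_i$ on $[0,H_i]$, take the $\Phi_i$ independent and define
$$W(\boldsymbol\Pi)=\mathbb E\max_{X\in\mathcal I}\sum_{i\in X}\Phi_i,\qquad \Pi_i^*(a)=\min_{0\le c\le H_i}\big(\Pi_i(c)+ca\big).$$
Averaging curves corresponds to mixing laws. Hence $\mathbb E\,W(\boldsymbol\Pi)=W(\mathbb E\,\boldsymbol\Pi)$ for independent random curves.

**Lemma 4.** Let $\omega_1,\dots,\omega_n$ be independent, let $X\in\mathcal I$ be a random set on the same probability space, and put $Y_i=\Pr[i\in X\mid\omega_i]$. Then
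$$\sum_i\int_0^1\Pi_i^*\big(\Pr[Y_i>z]\big)\,dz\le W(\boldsymbol\Pi).$$
Equality holds for some choice of $(\boldsymbol\omega,X)$.

*Proof.* For an event $A$ of probability $a$ we have $\mathbb E[\Phi_i\mathbf 1_A]\le\Pi_i^*(a)$. Equality holds if, for some $c$, we have $\Phi_i\ge c$ on $A$ and $\Phi_i\le c$ off $A$.

Construct $\Phi_i$ from $\omega_i$ and fresh randomness so that $\Phi_i$ and $Y_i$ are nondecreasing functions of the same uniform variable. The $\Phi_i$ are independent. The left side then equals $\sum_i\mathbb E[\Phi_iY_i]=\mathbb E\sum_{i\in X}\Phi_i\le W(\boldsymbol\Pi)$.

For equality, take $\omega_i=\Phi_i$ and let $X$ have maximum weight. The left side is then at least $\sum_i\mathbb E[\Phi_iY_i]=W(\boldsymbol\Pi)$. ∎

**Corollary 5.** Let $\beta_i,\eta\ge0$.

1. If $\Pi_i\le(1+\eta)\Pi_i'+\beta_i$ for all $i$, then $W(\boldsymbol\Pi)\le(1+\eta)W(\boldsymbol\Pi')+\sum_i\beta_i$.
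2. If $\Pi_i(\frac{c_0+c_1}2)\le\frac12\Pi_i'(c_0)+\frac12\Pi_i''(c_1)+\beta_i$ for all $i$ and all $c_0,c_1\in[0,H_i]$, then $W(\boldsymbol\Pi)\le\frac12W(\boldsymbol\Pi')+\frac12W(\boldsymbol\Pi'')+\sum_i\beta_i$.

Here $\Pi_i,\Pi_i',\Pi_i''$ are any profit curves on $[0,H_i]$.

*Proof.* The hypotheses give $\Pi_i^*\le(1+\eta)(\Pi_i')^*+\beta_i$ and $\Pi_i^*\le\frac12(\Pi_i')^*+\frac12(\Pi_i'')^*+\beta_i$, respectively. Apply Lemma 4 with the choice that is tight for $\boldsymbol\Pi$. ∎

**Lemma 6.** Let $\bar{\mathbf P}$ be a product distribution $\mathbf P$ capped at the $H_i$. Then
$$W(\boldsymbol\Pi_{\bar{\mathbf P}})=\mathrm{Opt}(\bar{\mathbf P})\le\mathrm{Opt}(\mathbf P)\le\mathrm{Opt}(\bar{\mathbf P})+\sum_i\sup_{p>H_i}p\,q_{P_i}(p).$$
Moreover, $\mathrm{Opt}(\bar{\mathbf P})$ is approached by auctions $M_{\mathbf Q}$ with $Q_i$ finitely supported in $[0,H_i]$.

*Proof.* Let $\beta_i$ be the $i$-th supremum. Consider an auction on $\mathbf P$ with interim allocation rules $y_i$. The set $\{y_i>z\}$ is a ray, with left endpoint $p_z$ and mass $a_z\le q_{P_i}(p_z)$. By Myerson's payment identity, bidder $i$ pays at most $\int_0^1p_za_z\,dz$ in expectation.

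For every $c\in[0,H_i]$ we have $(p_z-c)a_z\le\Pi_{\bar P_i}(c)+\beta_i$. Hence $p_za_z\le\Pi_{\bar P_i}^*(a_z)+\beta_i$, and Lemma 4 gives $\mathrm{Opt}(\mathbf P)\le W(\boldsymbol\Pi_{\bar{\mathbf P}})+\sum_i\beta_i$. The same argument gives $\mathrm{Opt}(\bar{\mathbf P})\le W(\boldsymbol\Pi_{\bar{\mathbf P}})$.

Conversely, round $\bar P_i$ down to multiples of $\eta$ to obtain $Q_i$. Then $\Pi_{Q_i}\ge\Pi_{\bar P_i}-\eta$. By Lemma 1 and Corollary 5, $M_{\mathbf Q}$ earns $W(\boldsymbol\Pi_{\mathbf Q})\ge W(\boldsymbol\Pi_{\bar{\mathbf P}})-n\eta$ on each of $\mathbf Q$, $\bar{\mathbf P}$ and $\mathbf P$. Let $\eta\to0$. ∎

When each $D_i$ is supported in $[0,H_i]$, write $\Pi_i^k=\mathbb E\,\Pi_{E_i^k}$. The empirical marginals are independent, so
$$\Gamma_k(\mathbf D)=W(\boldsymbol\Pi^k)-W(\boldsymbol\Pi_{\mathbf D}).\tag{2}$$

**Perturbing One Bidder.** Fix $D$ on $[0,H]$. Write $q=q_D$, $\Pi=\Pi_D$ and $\pi_c(p)=(p-c)q(p)$. Costs $c$ range over $[0,H]$ and prices over $[0,H]\cup\{\infty\}$. For a bounded function $d$ of the price, define
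$$\Pi[d](c)=\sup_{c\le p\le H}(p-c)\big(q(p)+d(p)\big),\qquad S[d]=\tfrac12\big(\Pi[d]+\Pi[-d]\big),$$
$$Z(d)=\sup_{p,p'}\big(|d(p)-d(p')|-|q(p)-q(p')|\big).$$
Note that $\Pi[d]\ge0$, $S[d]\ge\Pi$ and $Z(d)\ge0$. In the supremum norm, $\Pi[\cdot]$ is $H$-Lipschitz and $Z$ is $2$-Lipschitz. Taking $p'=\infty$ shows that $q+d\ge-Z(d)$. Hence every price, including those below $c$, satisfies
$$(p-c)\big(q(p)+d(p)\big)\le\Pi[d](c)+HZ(d).\tag{3}$$
Finally, let $F_t=\mathbb E\,\Pi[tB\circ q]=\mathbb E\,S[tB\circ q]$. It is even and convex in $t$, hence nondecreasing for $t\ge0$.

**Lemma 7.**

1. $|\Pi^k-F_{1/\sqrt k}|=O(H\tau_k)$.
2. Both $\mathbb E\,Z\big(13(q_{E^k}-q)\big)$ and $\mathbb E\,Z(B\circ q/\sqrt k)$ are $O(\tau_k)$.
3. For $p,p'\in[c,H]$, let $g(v)=(p-c)\mathbf 1_{v\ge p}-(p'-c)\mathbf 1_{v\ge p'}$, and let $\mathrm{sd}(g)$ be its standard deviation under $D$. Then
$$F_t(c)\ge\tfrac12\big(\pi_c(p)+\pi_c(p')\big)+0.39\,t\,\mathrm{sd}(g).$$

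*Proof.* Part 1 follows from Lemma 3. By Lemma 2 and the AM–GM inequality, $Z(13(q_{E^k}-q))=O(\ln(2k/\delta)/k)$ with probability $1-\delta$. Integrating over $\delta$ and then applying Lemma 3 gives part 2.

For part 3, keep only the prices $p,p'$ in the supremum and use $\max\{x,y\}=\frac12(x+y)+\frac12|x-y|$. The difference of the two perturbed profits is Gaussian with standard deviation $t\,\mathrm{sd}(g)$. Its expected absolute value is therefore at least $0.78\,t\,\mathrm{sd}(g)$. ∎

## 3 Upper Bounds

### 3.1 Trimmed and Dominated Empirical Myerson

Both algorithms take $N$ samples, form the empirical marginals $E_i$, and output $M_{\mathbf Q}$. They differ in the estimates $Q_i$. For $p>0$ and $x=q_{E_i}(p)$, these are given below; the remaining mass is placed at $0$.

- **Trimmed empirical Myerson.** With $b=\lceil\log_2(2nN)\rceil$,
$$q_{Q_i}(p)=(x-b/N)^+.$$
That is, each bidder's $b$ highest samples are replaced by zeros.
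- **Dominated empirical Myerson** [GHZ19]. With $\Lambda=\ln(2nN/\delta)$,
$$q_{Q_i}(p)=\Big(x-\sqrt{2x(1-x)\Lambda/N}-4\Lambda/N\Big)^+.$$

**Theorem 1.** There is an absolute constant $C_0$ such that the following hold for every matroid, every product distribution $\mathbf D$ and every $0<\delta<1$.

1. If $m=\lfloor N/C_0\rfloor\ge1$, trimmed empirical Myerson has expected loss at most $\mathcal R_m(\mathbf D)+O(r_m(\mathbf D))$ on $\mathbf D$.
2. If $m=\lfloor N/(C_0\Lambda)\rfloor\ge1$, dominated empirical Myerson has loss at most $\mathcal R_m(\mathbf D)+O(r_m(\mathbf D))$ on $\mathbf D$ with probability at least $1-\delta$.

The theorem also gives worst-case optimality for families that have never been analyzed. Take any family of product distributions on $[0,H]^n$ that is closed under reweighting the marginals by densities in $[\frac12,\frac32]$, such as all distributions with prescribed supports. It contains the neighborhoods of its members. So with $O(m)$ samples, trimmed empirical Myerson attains the family's $m$-sample minimax loss up to $O(nH\tau_m)$.

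We derive Theorem 1 from the next bound and its counterpart in Section 4.

**Theorem 2.** Let each $D_i$ be supported in $[0,H_i]$. The loss is at most $\Gamma_k(\mathbf D)+O(H_\Sigma\tau_k)$:

1. in expectation for trimmed empirical Myerson, if $N\ge169k$;
2. with probability at least $1-\delta/2$ for dominated empirical Myerson, if $N\ge C_1k\Lambda$, where $C_1$ is an absolute constant.

### 3.2 Meta Analysis

#### Step 1: Analysis of One Bidder

Let $Q$ be a finitely supported estimate of $D$, both on $[0,H]$, and let $s$ be its score. Put $\mu=Q-D$ and $d=q_Q-q$, and define
$$e(p)=p\,d(p)-\int_{[p,\infty)}s\,d\mu.$$
By Lemma 1(1), the true revenue $R(p)=p\,q(p)$ satisfies
$$R(p)+e(p)\le\int_{[p,\infty)}s\,dD,\quad\text{with equality at threshold prices.}\tag{4}$$
Thus the learned auction behaves on $D$ as if a price $p$ earned $R(p)+e(p)$. We bound the oscillation of the error $e$.

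**Lemma 8.** For every cost $c$ and all prices $p,p'$,
$$\tfrac12\big(\pi_c(p)+\pi_c(p')\big)+3|e(p)-e(p')|\le S[13d](c)+2HZ(13d).$$

*Proof.* Write $Z=Z(13d)$ and $\gamma=2S[13d](c)-2\Pi(c)+2HZ\ge0$. For a price $x$, define
$$\nu(x)=(x-c)d(x),\qquad \ell(x)=\Pi(c)-\pi_c(x),\qquad \tilde\ell(x)=\Pi_Q(c)-(x-c)q_Q(x).$$
These are the error in the profit of $x$, its true regret, and its estimated regret. Applying (3) to $13d$ and to $-13d$ gives, for all prices $x,x'$,
$$13|\nu(x)-\nu(x')|\le\ell(x)+\ell(x')+\gamma.\tag{5}$$
Let $\hat p$ be an optimal price for $Q$ at cost $c$. By (5) and $\ell(\hat p)\ge0$,
$$\tilde\ell(x)=\ell(x)-\ell(\hat p)+\nu(\hat p)-\nu(x)\le\tfrac1{13}\big(14\ell(x)+\gamma\big).$$
On the other hand, parts 1 and 2 of Lemma 1 give
$$\tilde\ell(x)\ge\int_{[0,x)}(s-c)^+dQ+\int_{[x,\infty)}(c-s)^+dQ.$$
Assume $p\le p'$, and put $I=[p,p')$ and $T=\ell(p)+\ell(p')+\gamma$. The last two displays imply
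$$\int_I|c-s|\,dQ\le\tilde\ell(p)+\tilde\ell(p')\le\tfrac{14}{13}T.\tag{6}$$

Every interval $I'$ satisfies $13|\mu(I')|\le D(I')+Z$. Since $D(I')\le Q(I')+|\mu(I')|$, it follows that $12|\mu(I')|\le Q(I')+Z$. Because $s$ is monotone, all sets on the right side of
$$\int_I(c-s)\,d\mu=\int_0^c\mu\big(I\cap\{s\le y\}\big)\,dy-\int_c^H\mu\big(I\cap\{s>y\}\big)\,dy$$
are intervals. Together with (6), this yields $\big|\int_I(c-s)\,d\mu\big|\le\frac1{12}\big(\frac{14}{13}T+HZ\big)$.

By the definition of $e$,
$$e(p)-e(p')=\nu(p)-\nu(p')+\int_I(c-s)\,d\mu.$$
Using (5) once more,
$$|e(p)-e(p')|\le\tfrac1{13}T+\tfrac1{12}\big(\tfrac{14}{13}T+HZ\big)=\tfrac16T+\tfrac1{12}HZ.$$
The lemma follows because $\frac12(\pi_c(p)+\pi_c(p'))+\frac12T=S[13d](c)+HZ$. ∎

#### Step 2: Analysis via Random Signs

**Lemma 9.** Let $X,X^*\in\mathcal I$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. There is a random set $X^\sigma\in\mathcal I$ such that, for every $i$,
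$$\Pr[i\in X^\sigma\mid\sigma_i]=\tfrac{2+\sigma_i}4\mathbf 1_{i\in X}+\tfrac{2-\sigma_i}4\mathbf 1_{i\in X^*}.$$

*Proof.* Add $n$ free dummy elements with their own signs, and truncate the matroid to its original rank. Pad $X$ and $X^*$ with dummies to bases $A$ and $A^*$.

While $A\ne A^*$, choose by a fixed rule $i\in A\setminus A^*$ and $j\in A^*\setminus A$ such that $A-i+j$ and $A^*-j+i$ are both bases. Such a pair exists by the symmetric exchange property [Bru69]. With probability $\frac12+\frac14(\sigma_i+\sigma_j)$, replace $A^*$ by $A^*-j+i$. Otherwise replace $A$ by $A-i+j$. Output the final common base without its dummies.

Each element of the symmetric difference takes part in exactly one step. Given the history before that step, $\sigma_i$ and $\sigma_j$ are still independent and uniform. So $i$ survives with probability $\frac12+\frac14\sigma_i$ given $\sigma_i$, and $j$ survives with probability $\frac12-\frac14\sigma_j$ given $\sigma_j$. All other elements are unaffected. ∎

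The next lemma reduces the auction to $n$ separate pricing problems. A subscript $i$ refers to the objects of Step 1 for bidder $i$.

**Lemma 10.** Let $Q_1,\dots,Q_n$ be independent random finitely supported estimates, with $D_i$ and $Q_i$ on $[0,H_i]$. Suppose that $\beta_i\ge0$ and, for all $i$ and $c$,
$$\mathbb E\big[S_i[13d_i](c)+2H_iZ_i(13d_i)\big]\le\Pi_i^k(c)+\beta_i.$$
Then $\mathbb E\,\mathrm{Loss}(M_{\mathbf Q},\mathbf D)\le\Gamma_k(\mathbf D)+\sum_i\beta_i$.

*Proof.* Let $V=\mathbb E\,\mathrm{Rev}(M_{\mathbf Q},\mathbf D)$. Fix an auction $M^*$ from the last sentence of Lemma 6, with revenue $V^*$ on $\mathbf D$. Let $X$ and $X^*$ be the winners of the two auctions on a fresh profile $\mathbf v\sim\mathbf D$. Define
$$y_i(v)=\Pr[i\in X\mid Q_i,\,v_i=v],\qquad y_i^*(v)=\Pr[i\in X^*\mid v_i=v].$$
These are nondecreasing right-continuous step functions. For such a function $y$ and a function $f$ of the price, write
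$$f\langle y\rangle=\int_0^1f\big(\inf\{v:y(v)>z\}\big)\,dz.$$
This is the sum of $f$ over the jumps of $y$, weighted by their sizes, so it is linear in $y$. We have $V=\sum_i\mathbb E\,R_i\langle y_i\rangle$ and $V^*=\sum_iR_i\langle y_i^*\rangle$.

*The errors favor the learned auction.* The jumps of $y_i$ are threshold prices, and $X$ maximizes the total score. By (4),
$$\sum_i\mathbb E(R_i+e_i)\langle y_i\rangle=\mathbb E\sum_{i\in X}s_i(v_i)\ge\mathbb E\sum_{i\in X^*}s_i(v_i)\ge\sum_i\mathbb E(R_i+e_i)\langle y_i^*\rangle.$$
Therefore
$$\sum_i\mathbb E\big[e_i\langle y_i\rangle-e_i\langle y_i^*\rangle\big]\ge V^*-V.\tag{7}$$

*Merging turns the loss into a gain.* Apply Lemma 9 to $X$ and $X^*$ with fresh signs. The triples $\omega_i=(Q_i,v_i,\sigma_i)$ are independent. The probability $Y_i=\Pr[i\in X^\sigma\mid\omega_i]$ equals $y_i^{\sigma_i}(v_i)$, where
$$y_i^+=\tfrac34y_i+\tfrac14y_i^*,\qquad y_i^-=\tfrac14y_i+\tfrac34y_i^*.$$
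Consider
$$U=\tfrac12\sum_i\mathbb E\big[(R_i+6e_i)\langle y_i^+\rangle+(R_i-6e_i)\langle y_i^-\rangle\big].$$
By linearity and (7),
$$U\ge\tfrac12(V+V^*)+\tfrac32(V^*-V)=2V^*-V.$$

*The gain is at most the optimism.* Fix $i$ and $z$, and let $p^\pm=\inf\{v:y_i^\pm(v)>z\}$. These prices depend on $Q_i$. Put
$$a=\Pr[Y_i>z]=\tfrac12\mathbb E\big[q_i(p^+)+q_i(p^-)\big].$$
The contribution of $(i,z)$ to $U$ is
$$f=\mathbb E\big[\tfrac12R_i(p^+)+\tfrac12R_i(p^-)+3e_i(p^+)-3e_i(p^-)\big].$$
Lemma 8 and the hypothesis give $f-ca\le\Pi_i^k(c)+\beta_i$ for every $c$. That is, $f\le(\Pi_i^k)^*(a)+\beta_i$. Integrating over $z$, summing over $i$ and applying Lemma 4 gives $U\le W(\boldsymbol\Pi^k)+\sum_i\beta_i$.

Combine the two bounds on $U$, let $V^*\to\mathrm{Opt}(\mathbf D)$, and use (2). ∎

For the high-probability statement, we show that any fixed error of the usual size is dominated by Brownian noise.

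**Lemma 11.** If $|Q(I)-D(I)|\le t\sqrt{D(I)}+t^2$ for every interval $I$, then
$$S[13d]+2HZ(13d)\le F_{30t}+O(Ht^2).$$

*Proof.* First, $Z(13d)\le\sup_{x\ge0}(13t\sqrt x+13t^2-x)\le56t^2$.

Fix $p,p'\in[c,H]$ and let $g$ be as in Lemma 7. It is constant on each of at most three intervals that partition $[0,\infty)$, and its range has length at most $H$. Subtracting its mean under $D$ and applying the Cauchy–Schwarz inequality gives
$$\Big|\int g\,d\mu\Big|\le\sqrt3\,t\,\mathrm{sd}(g)+3Ht^2.$$
Now $S[13d](c)$ is the supremum over $p,p'$ of $\frac12(\pi_c(p)+\pi_c(p'))+\frac{13}2\int g\,d\mu$. Since $\frac{13}2\sqrt3<0.39\cdot30$, Lemma 7(3) bounds it by $F_{30t}(c)+20Ht^2$. ∎

### 3.3 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** For part 1, trimming changes each quantile by at most $b/N=O(\tau_N)$. By Lemmas 3 and 7,
$$\mathbb E\big[S_i[13d_i]+2H_iZ_i(13d_i)\big]\le F_{i,13/\sqrt N}+O(H_i\tau_N)\le\Pi_i^k+O(H_i\tau_k),$$
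because $13/\sqrt N\le1/\sqrt k$. Apply Lemma 10.

For part 2, let $\eta=\Lambda/N$. The amount subtracted from an empirical quantile $x$ differs from $\sqrt{2\eta x(1-x)}$ by at most $4\eta$. This remains true at $p=0$, and also when the result is clipped at zero, since $\sqrt{2\eta x}-x\le\eta/2$. We also have $\big|\sqrt{x(1-x)}-\sqrt{x'(1-x')}\big|\le\sqrt{|x-x'|}$. Hence every interval satisfies
$$|Q_i(I)-E_i(I)|\le\sqrt{2\eta E_i(I)}+8\eta.$$
Apply Lemma 2 to each bidder with failure probability $\delta/(2n)$. With probability at least $1-\delta/2$, every $Q_i$ satisfies the hypothesis of Lemma 11 with $t=O(\sqrt\eta)$. If $C_1$ is large enough, we may take $t=1/(30\sqrt k)$.

Fix any such outcome. By Lemmas 11 and 7(1), Lemma 10 applies to this deterministic $\mathbf Q$ with $\beta_i=O(H_i\tau_k)$. ∎

**Proof of Theorem 1.** We use Theorem 3, which is proved independently in Section 4. Let $C_0=1024\max\{169,C_1\}$ and $\theta=1/(2C_0m)$. Let $\bar{\mathbf D}$ be $\mathbf D$ capped at $H_i=v_{D_i}(\theta)$. Then
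$$\Pr[v_i>H_i]\le\theta\le q_{D_i}(H_i).$$
It follows that $\theta H_i\le\rho_i$, and so $H_\Sigma\tau_m=O(r_m)$. Lemma 6 gives $\mathrm{Opt}(\mathbf D)\le\mathrm{Opt}(\bar{\mathbf D})+\sum_i\rho_i$.

Suppose first that the algorithm is run on capped samples. Its output earns the same revenue on $\mathbf D$ as on $\bar{\mathbf D}$. By Theorem 2 with $k=1024m$, and then Theorem 3, its loss on $\mathbf D$ is at most
$$\Gamma_{1024m}(\bar{\mathbf D})+O(r_m)\le\mathcal R_m(\mathbf D)+O(r_m).$$
This holds in expectation in part 1, and with probability $1-\delta/2$ in part 2. It remains to show that capping rarely changes the output.

In part 1, $Q_i$ is unchanged unless more than $b$ samples exceed $H_i$. Since $N\theta\le1$, this has probability at most $1/(b+1)!\le1/(nN)$. By (1), these events add at most $\mathrm{Opt}(\mathbf D)/N=O(r_m)$ to the expected loss.

In part 2, $Q_i$ is unchanged unless more than $4\Lambda$ samples exceed $H_i$. Since $N\theta\le\Lambda$, this has probability at most $(e/4)^{4\Lambda}\le e^{-\Lambda}\le\delta/(2n)$. A union bound finishes the proof. ∎

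## 4 Lower Bounds

**Theorem 3.** Let $\mathbf D$ be any product distribution. Let $\bar{\mathbf D}$ be $\mathbf D$ capped at any levels $H_i$ with $\Pr[v_i>H_i]\le1/m$. Then
$$\mathcal R_m(\mathbf D)\ge\Gamma_{1024m}(\bar{\mathbf D})-O\big(H_\Sigma\tau_m+r_m(\mathbf D)\big).$$

For bounded $\mathbf D$ one may take $\bar{\mathbf D}=\mathbf D$, which gives the first row of Table 2. The next theorem shows that, for values in $[0,1]$, the remainder in Theorem 1 can be improved by at most logarithmic factors.

**Theorem 4.** Let there be one item and $N\ge n$ samples. Every algorithm has expected loss at least $n/(32N)$ on some $\mathbf D$ on $[0,1]^n$ for which $\mathcal R_m(\mathbf D)=0$ for all $m$.

### 4.1 Meta Hard Instance

If $\tau_m>1$, Theorem 3 is trivial because $\Gamma_{1024m}(\bar{\mathbf D})\le H_\Sigma$. Otherwise, divide $(0,1]$ into $K=\lfloor1/\tau_m\rfloor\le m$ equal cells. Their length lies in $[\tau_m,2\tau_m]$.

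Independently for each bidder $i$, draw $64m$ uniform *seeds* in $(0,1]$. Let each seed spread mass $1/(64m)$ uniformly over its cell, and call the resulting measure $G_i'$. Let $D_i'$ be the image of $G_i'$ under $v_{D_i}$, so that $q_{D_i'}=G_i'\circ q_{D_i}$. The hard instance is the random product distribution $\mathbf D'$.

**Lemma 12.** $\mathbf D'\in\mathcal N_m(\mathbf D)$ with probability at least $1-m^{-3}$.

*Proof.* Let $J$ be a union of consecutive cells, and put $\eta=\frac12\sqrt{\tau_m/|J|}\le\frac12$. By the Chernoff bound,
$$\big|G_i'(J)-|J|\big|\le\eta|J|=\tfrac12\sqrt{\tau_m|J|}$$
fails with probability at most $2\exp(-64m\eta^2|J|/3)\le2(2nm)^{-5}$. There are at most $nm^2$ pairs $(i,J)$, so all these bounds hold with probability at least $1-m^{-3}$.

In that case the density of $G_i'$ lies in $[\frac12,\frac32]$. The bound $\frac12\sqrt{\tau_m|J|}$ also holds for subintervals of a cell, since the density is constant there. A general interval splits into at most three pieces of these two kinds, so its deviation is at most $\frac{\sqrt3}2\sqrt{\tau_m|J|}$. Finally, the preimage under $v_{D_i}$ of an interval $I$ of values is an interval of length $D_i(I)$. ∎

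### 4.2 Meta Analysis

In this subsection, $\Gamma_k$ and all profit curves without another subscript refer to $\bar{\mathbf D}$.

**Lemma 13.** Averaged over $\mathbf D'$, every algorithm with $m$ samples has expected loss at least
$$\Gamma_{64m}-\Gamma_{1024m}-O(H_\Sigma\tau_m)-\sum_i\rho_i.$$

*Proof.* *The optimal revenue.* Spreading points over their cells changes their empirical distribution function by at most the largest empirical mass of a cell. For $m$ or $64m$ points, this has expectation $O(\tau_m)$ by Lemma 2. Hence $\mathbb E\,\Pi_{\bar D_i'}\ge\Pi_i^{64m}-O(H_i\tau_m)$. Lemma 6 and Corollary 5 give
$$\mathbb E\,\mathrm{Opt}(\mathbf D')\ge\mathrm{Opt}(\bar{\mathbf D})+\Gamma_{64m}-O(H_\Sigma\tau_m).\tag{8}$$

*The algorithm's revenue.* A sample from $D_i'$ can be generated by choosing a uniform seed index, choosing a uniform point $u$ in that seed's cell, and reporting $v_{D_i}(u)$. The $m$ samples use at most $m$ indices. Add the smallest unused indices until there are exactly $m$, and reveal these indices and their seeds to the algorithm.

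Given everything it sees, the remaining seeds are independent and uniform. So the marginals $D_i'$ are conditionally independent. Their conditional means $P_i$ satisfy
$$q_{P_i}=q_{D_i}+\tfrac1{64}\big(G_i''\circ q_{D_i}-q_{D_i}\big),$$
where $G_i''$ is the smoothed empirical distribution of the $m$ revealed seeds. The revenue of a fixed auction is linear in each marginal. Hence the algorithm's conditional expected revenue is at most $\mathrm{Opt}(\mathbf P)$.

The revealed seeds are independent and uniform. By Lemmas 3 and 7(1) and the monotonicity of $F_t$,
$$\mathbb E\,\Pi_{\bar P_i}\le F_{i,1/(64\sqrt m)}+O(H_i\tau_m)\le\Pi_i^{1024m}+O(H_i\tau_m).$$
For $p>H_i$, the quantile $q_{D_i}(p)\le1/m$ does not pass the end of the first cell. Thus $q_{P_i}(p)=\xi_iq_{D_i}(p)$, where $\xi_i$ has mean one and does not depend on $p$. This gives $\mathbb E\sup_{p>H_i}p\,q_{P_i}(p)\le\rho_i$. The $P_i$ are independent, so Lemma 6 and Corollary 5 yield
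$$\mathbb E\,\mathrm{Opt}(\mathbf P)\le\mathrm{Opt}(\bar{\mathbf D})+\Gamma_{1024m}+O(H_\Sigma\tau_m)+\sum_i\rho_i.$$
Subtract this from (8). ∎

It remains to show that the two optimism terms do not cancel. For one bidder this follows from the convexity of $F_t(c)$ in $t$. With many bidders, convexity at each fixed cost is not enough, because $W$ is not jointly convex in the profit curves. We therefore let the cost vary together with the noise.

**Lemma 14.** $\Gamma_{16k}\le\frac12\Gamma_k+O(H_\Sigma\tau_k)$.

*Proof.* Fix a bidder, a perturbation $d$, and costs $c_0,c_1$ with midpoint $c$. Write $Z=Z(d)$. We claim that
$$S[d/4](c)\le\tfrac12\Pi(c_0)+\tfrac12S[d](c_1)+HZ.\tag{9}$$
For $p,p'\in[c,H]$, consider three affine functions of the cost $x$:
$$\alpha(x)=\pi_x(p)+\pi_x(p'),\qquad \Delta(x)=\pi_x(p)-\pi_x(p'),\qquad \zeta(x)=(p-x)d(p)-(p'-x)d(p').$$
On $[0,H]$ we have $\alpha+|\Delta|\le2\Pi$. By (3), we also have $\alpha+\zeta\le2S[d]+2HZ$. The absolute slope of $\zeta$ exceeds that of $\Delta$ by at most $Z$, so
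$$\zeta(c)\le\zeta(c_1)+\tfrac12|\Delta(c_0)|+\tfrac12|\Delta(c_1)|+\tfrac12HZ.$$
It follows that
$$\begin{aligned}
\alpha(c)+\tfrac14\zeta(c)&\le\tfrac12(\alpha+|\Delta|)(c_0)+\tfrac14(\alpha+|\Delta|)(c_1)+\tfrac14(\alpha+\zeta)(c_1)+\tfrac18HZ\\
&\le\Pi(c_0)+\tfrac12\Pi(c_1)+\tfrac12S[d](c_1)+HZ.
\end{aligned}$$
The supremum of the left side over $p,p'$ is $2S[d/4](c)$. Since $\Pi\le S[d]$, this proves (9).

Now take $d=B\circ q/\sqrt k$ and average. By Lemma 7,
$$\Pi^{16k}(c)\le\tfrac12\Pi(c_0)+\tfrac12\Pi^k(c_1)+O(H\tau_k).$$
This holds for every bidder, so Corollary 5(2) and (2) give the lemma. ∎

### 4.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By Lemma 13, and Lemma 14 with $k=64m$, every algorithm has average loss at least $\Gamma_{1024m}(\bar{\mathbf D})-O(H_\Sigma\tau_m+r_m)$ on $\mathbf D'$.

Each $G_i'$ has density at most $K\le m$. As in (1), the loss is therefore always at most $m^2\sum_i\rho_i$. By Lemma 12, outcomes outside $\mathcal N_m(\mathbf D)$ contribute only $O(r_m)$ to the average. So some member of $\mathcal N_m(\mathbf D)$ forces the claimed loss. ∎

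**Proof of Theorem 4.** Draw $w_1,\dots,w_n$ independently and uniformly from $\{\frac12,1\}$. Let bidder $i$ have value $w_i$ with probability $\frac1{2N}$, and value $0$ otherwise. All neighbors of this distribution have the same support. Offering the prices $w_i$ in decreasing order extracts the full surplus from each of them, so $\mathcal R_m=0$.

With probability at least $\frac12$, all samples of bidder $i$ are zero, and then the learned auction is independent of $w_i$. Independently, with probability at least $\frac1{4N}$, she is the only bidder with a positive value in the auction. Given both events, the expected surplus is $\frac34$ and the expected revenue is at most $\frac12$.

These events are disjoint for different bidders, and revenue never exceeds surplus. The average loss is therefore at least $n\cdot\frac12\cdot\frac1{4N}\cdot\frac14=\frac n{32N}$. ∎

## Appendix A: Evaluating the Optimism

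### A.1 Worst-case Bounds

**Lemma 15.** If each $D_i$ is supported in $[0,H_i]$, then
$$\Gamma_k(\mathbf D)\le\sqrt{2\,\mathrm{Opt}(\mathbf D)H_\Sigma/k}+O(H_\Sigma\tau_k).$$

*Proof.* For $x,a>0$, a Brownian bridge crosses the line $u\mapsto x+au$ with probability $e^{-2x(x+a)}$. Hence $\mathbb E\sup_u(tB(u)-\eta u)\le t^2/(2\eta)$ for every $\eta>0$, and so $F_t\le(1+\eta)\Pi+Ht^2/(2\eta)$. By Lemma 7 and Corollary 5,
$$\Gamma_k\le\eta\,\mathrm{Opt}(\mathbf D)+H_\Sigma/(2\eta k)+O(H_\Sigma\tau_k).$$
Optimize over $\eta$. ∎

Suppose all values are at most $h\cdot\mathrm{Opt}(\mathbf D)$, where $h\ge1$. Theorem 2 then gives a $(1-\epsilon)$-approximation with
$$k=O\big(nh\epsilon^{-2}+nh\epsilon^{-1}\log(2nh/\epsilon)\big).$$
For $[1,H]$ take $h=H$. The additive single-item bound on $[0,1]$ is the same calculation with $h=1$. By the tail lemmas in [GHZ19, Section 3.3], capping loses at most an $\epsilon$ fraction of the single-item revenue with $h=O(1/\epsilon)$ for regular bidders, and with $h=O(\log(2/\epsilon))$ for MHR bidders. These choices give the four upper bounds of Table 1.

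### A.2 A Market with Two Kinds of Bidders

**Lemma 16.** Let there be one item. Bidder $i$ is present with probability $\lambda_i>0$, where $\sum_i\lambda_i\le\frac12$, and has value $0$ otherwise. When present, her value is uniform on $\{\frac12,1\}$ if $i\in A$, and uniform on $[0,1]$ if $i\notin A$. Then, up to an additive $O(n\tau_k)$,
$$\Gamma_k=\Theta\Big(\sum_{i\in A}(\lambda_i/k)^{1/2}+\sum_{i\notin A}(\lambda_i/k^2)^{1/3}\Big).$$

*Proof.* Let $\gamma_i=\Pi_i^k-\Pi_{D_i}$, which is nonnegative by Jensen's inequality. For one item, $W(\boldsymbol\Pi)=\mathbb E[T+\Pi_i(T)]$, where $T=\max_{j\ne i}\Phi_j$. Under either of bidder $j$'s two curves, $\Pr[\Phi_j>0]\le\lambda_j$. Hence $T=0$ with probability at least $\frac12$. Replacing the curves one at a time gives
$$\tfrac12\sum_i\gamma_i(0)\le\Gamma_k\le\sum_i\sup_c\gamma_i(c).$$
By Lemma 7(1), it suffices to estimate $F_t-\Pi$ for one bidder, with $t=1/\sqrt k$.

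*Two values.* At cost $0$, the prices $\frac12$ and $1$ are both optimal, and $\mathrm{sd}(g)=\sqrt\lambda/2$. Lemma 7(3) gives the lower bound $\Omega(t\sqrt\lambda)$. At every cost, $F_t-\Pi\le t\,\mathbb E\sup_{u\le\lambda}|B(u)|=O(t\sqrt\lambda)$.

*Uniform values.* Let $y=(t^2/\lambda)^{1/3}$, so that the claimed order is $\lambda y^2$. At cost $c$ the optimal price is $p^*=(1+c)/2$, and a price $p>0$ has regret $\lambda(p-p^*)^2$.

If $y>1$, then $\lambda y^2\le t^2$ and the lower bound is absorbed by the additive term. Otherwise, apply Lemma 7(3) at cost $0$ to the prices $\frac12$ and $\frac12+\frac y4$. Here $\mathrm{sd}(g)^2\ge\lambda y/32$, so
$$F_t(0)-\Pi(0)\ge\big(0.39/\sqrt{32}-1/32\big)\lambda y^2=\Omega(\lambda y^2).$$

For the upper bound, subtract the mean-zero noise at $p^*$ from the noise $t(p-c)B(q(p))$ at each price. By the Brownian maximal inequality, the supremum of this difference over $|p-p^*|\le x$ has second moment $O(t^2\lambda x)$. Prices within $y$ of $p^*$ therefore contribute $O(t\sqrt{\lambda y})=O(\lambda y^2)$. Using $(a-w)^+\le a^2/(4w)$, prices at distance between $2^jy$ and $2^{j+1}y$ contribute $O(t^2/(2^jy))=O(2^{-j}\lambda y^2)$. Sum over $j\ge0$. ∎

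Taking $\lambda_i=\frac1{2n}$ and $|A|=j\le n/2$ in Theorems 2 and 3 gives the example of Section 1.2. The additive terms are negligible once $\epsilon$ is below a small constant multiple of $1/\ln^2(2n)$.
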